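# Separating Kripke structures with negation-free LTL(F,G) is hyper-Ackermannian

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm that searches for a formula separating positive from negative models needs to know when to give up. Bordais and Neider supply such a stopping criterion whenever the logic has finitely many compositional semantic values on each model. They also observe that this assumption fails for LTL on Kripke structures. We ask what stopping criterion remains for the logic built from propositions with "eventually", "always", conjunction and disjunction, with no negation at all.

We show that the size of a smallest separating formula has a computable bound. However, when the set of propositions is part of the input, it has no multiply-recursive bound, and separability is hyper-Ackermann-complete, even with one positive and one negative structure. With nine propositions and a fixed positive structure, there is already no primitive recursive bound. In contrast, every other until-free operator fragment of LTL that contains conjunction and disjunction has an exponential bound.

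## 1 Introduction

In passive learning, one is given positive and negative models and seeks a formula that holds in the former and fails in the latter. Many learners for Linear Temporal Logic (LTL) try candidates of increasing size [NG18, RRFN22]. Such a search becomes a decision procedure once the size of a smallest solution is bounded.

Bordais and Neider [BN25] derive bounds of this kind from one principle. If formulas can be evaluated compositionally in a finite set of semantic values, then a smallest separating formula has at most one sub-formula per value. This gives exponential bounds for modal logic, for CTL, and for LTL on words. The principle fails for LTL on Kripke structures, where a formula must hold on all paths. They recover an exponential bound there by changing the logic: in particular, the argument of $\mathbf F$ and one argument of each disjunction must be propositional.

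It is natural to ask what lies behind this failure. When there are infinitely many semantic values, can a stopping criterion still exist, and how large can it be forced to be? We answer this for the fragment with operators $\mathbf F,\mathbf G,\wedge,\vee$. This is a modest logic, whose model checking problem is in coNP [SC85].

The closest earlier bounds are all elementary. On finite words with one proposition per position, the same fragment has separating formulas of polynomial size [MFL23]. Non-bisimilar transition systems are distinguished by branching-time formulas with polynomially many sub-formulas [GK16]. Fortin et al. [FKR+23] study separation under LTL ontologies, where one also quantifies over all models, for queries without $\vee$ or $\mathbf G$. Ten Cate et al. [CFOS26] use embeddings of words to characterize negation-free formulas by examples, treating strict versions of $\mathbf F$ and $\mathbf G$ one at a time. We know of no earlier decidability result or non-elementary lower bound for our problem.

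**Our contributions.** In Section 3, we characterize separability by a preorder on words that combines two embeddings going in opposite directions. We then obtain a computable size bound (Theorem 8), with Higman's lemma in place of the pigeonhole principle.

In Section 4, we show that all other until-free fragments containing $\wedge$ and $\vee$ have exponential bounds. Thus the bound drops to an exponential if one adds $\neg$ or $\mathbf X$, and also if one removes $\mathbf F$ or $\mathbf G$.

In Section 5, we encode lossy channel systems and obtain a lower bound at the same level of the fast-growing hierarchy as the upper bound (Theorem 13). As a consequence, deciding whether two finite Kripke structures satisfy the same formulas of the fragment is hyper-Ackermann-complete.

Several ingredients come from earlier work. Our preorder is the directed simulation of Kurtonina and de Rijke [KR97], specialized to words, and we use characteristic formulas in the tradition of [BCG88]. Shortening a witness by means of Higman's lemma is familiar from the Post embedding problem [CS10]. Faulty channels have given lower bounds for real-time temporal logic [OW07]. Letting a counterexample spell out a computation, while a nondeterministic device catches its errors, is the usual scheme for universality problems, as in [HT14].

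Complete proofs are in the appendix.

## 2 Definitions

Positions in a word $w$ start at $0$. We write $w[i]$ for the letter at position $i$ and $w[i{:}]$ for the suffix starting there. We write $x\sqsubseteq y$ if $x$ is a *subword* of $y$, that is, if it is obtained from $y$ by deleting letters. A word is *stutter-free* if no two consecutive letters are equal. An infinite word $w$ is *$\ell$-stable* if every letter of $w[\ell{:}]$ occurs infinitely often. Over a finite alphabet, every infinite word is $\ell$-stable for all large $\ell$.

### 2.1 LTL and Kripke structures

Let $\mathsf{Prop}$ be a finite non-empty set of propositions. Letters are subsets of $\mathsf{Prop}$. For $\mathsf{Op}\subseteq\{\neg,\wedge,\vee,\mathbf X,\mathbf F,\mathbf G\}$, the logic $\mathsf{LTL}(\mathsf{Op})$ consists of the formulas built from propositions with operators of $\mathsf{Op}$. On an infinite word $w$, the Boolean operators have their usual meaning, and:

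- $w\models p$ if $p\in w[0]$;
- $w\models\mathbf X\varphi$ if $w[1{:}]\models\varphi$;
- $w\models\mathbf F\varphi$ (resp. $\mathbf G\varphi$) if $w[i{:}]\models\varphi$ for some (resp. all) $i\ge0$.

As in [BN25], the *size* of a formula is its number of distinct sub-formulas. We set
$$\mathsf L^+:=\mathsf{LTL}(\mathbf F,\mathbf G,\wedge,\vee).$$

**Definition 1 (Structures and samples).** A *Kripke structure* $K=(Q,I,\delta,\pi)$ has a finite set of states $Q$, a non-empty set $I\subseteq Q$ of initial states, non-empty successor sets $\delta(q)\subseteq Q$, and labels $\pi(q)\subseteq\mathsf{Prop}$. A *trace from $q$* is the sequence of labels of an infinite path starting in $q$. A *trace of $K$* is a trace from an initial state. We write $K\models\varphi$ if all traces of $K$ satisfy $\varphi$.

A *sample* is a pair $(\mathcal P,\mathcal N)$ of finite non-empty sets of Kripke structures. A formula *separates* it if it holds in every structure of $\mathcal P$ and in no structure of $\mathcal N$. The problem $\mathsf{PvLn}(\mathsf L^+)$ asks, given $\mathsf{Prop}$ and a sample, whether some $\mathsf L^+$-formula separates the sample.

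Throughout, $n$ is the total number of states in the sample. Let $P$ be the disjoint union of the positive structures. All the fragments we consider contain $\wedge$. Hence it suffices to separate each pair $(P,N)$ with $N\in\mathcal N$, at the cost of a factor $O(n)$ in size.

**Remark 2.** The main theorem of [BN25] does not apply to $\mathsf L^+$. It requires a finite-valued map on formulas that is compatible with the operators and determines satisfaction in $K$. Let $K$ have as traces all words over the two letters $\{a\},\{b\}$. On these words, every $\varphi\in\mathsf L^+$ has a complement $\bar\varphi\in\mathsf L^+$, obtained by dualizing the operators and swapping $a$ and $b$.

If $\varphi$ and $\psi$ have the same value, then $\bar\varphi\vee\psi$ has the value of $\bar\varphi\vee\varphi$, so it holds in $K$. By symmetry, $\varphi$ and $\psi$ agree on all traces. But no two of $\mathbf Fa$, $\mathbf F(a\wedge\mathbf Fb)$, $\mathbf F(a\wedge\mathbf F(b\wedge\mathbf Fa)),\dots$ agree on all traces.

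### 2.2 Bad sequences and fast-growing classes

We use the standard fast-growing functions $F_\alpha$ and the corresponding classes of functions $\mathscr F_\alpha$ [Sch16]. The primitive recursive functions form $\bigcup_{\alpha<\omega}\mathscr F_\alpha$, and the multiply-recursive functions form $\bigcup_{\alpha<\omega^\omega}\mathscr F_\alpha$.

The class $\mathbb F_\alpha$ contains the problems solvable in time $F_\alpha\circ r$ for some $r\in\bigcup_{\beta<\alpha}\mathscr F_\beta$. Hardness refers to reductions from the same union. For the ordinals $\alpha\ge\omega$ used here, $\mathbb F_\alpha$ is closed under elementary increases of the running time, and its hard problems cannot be solved in time belonging to that union [Sch16]. The hyper-Ackermannian class is $\mathsf{HAck}:=\mathbb F_{\omega^\omega}$.

A sequence of words $c_0,c_1,\dots$ is *bad* if $c_i\not\sqsubseteq c_j$ for all $i<j$. Let $H(p,s)$ be the maximal length of a bad sequence over $p$ letters such that $|c_t|\le s(t+1)$ for all $t$. By Higman's and König's lemmas, $H$ is finite and computable. It is monotone, and $H(p,s)>s$.

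**Theorem 3 ([SS11, Theorem 5.3 and inequality (37)]; see also [Sch16]).** For fixed $p\ge2$, the function $H(p,\cdot)$ is bounded by a function in $\mathscr F_{\omega^{p-1}}$. Moreover, $H(p,s)\le F_{\omega^\omega}(r(p+s))$ for some multiply-recursive $r$.

## 3 Main results

### 3.1 Covered traces

To transfer $\mathbf F$-formulas from a word $u$ to a word $w$, each position of $u$ needs a partner in $w$. To transfer $\mathbf G$-formulas, each position of $w$ needs a partner in $u$. Nesting the two operators links these requirements.

**Definition 4 (Matching).** A *matching* of an infinite word $u$ with an infinite word $w$ is a pair of non-decreasing maps $f,g:\mathbb N\to\mathbb N$ such that, for all $i,j$:
$$\text{(M1) } u[i]\subseteq w[f(i)],\qquad \text{(M2) } u[g(j)]\subseteq w[j],\qquad \text{(M3) } f(g(j))\ge j.$$
We write $u\preceq w$ if $u[0]\subseteq w[0]$ and such a matching exists. A word $w$ is *covered* by $P$ if $u\preceq w$ for some trace $u$ of $P$.

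**Lemma 5 (Proof A.1).** If $u\preceq w$, then every $\mathsf L^+$-formula satisfied by $u$ is satisfied by $w$.

**Lemma 6 (Proof A.2).** Let $w$ be $\ell$-stable with $\ell\ge1$, and let $A$ be the set of letters of $w[\ell{:}]$. There is a formula $\chi_w\in\mathsf L^+\cup\{\bot\}$ of size $O(|\mathsf{Prop}|\cdot(\ell+|A|))$ such that, for all $u$, we have $u\not\models\chi_w$ if and only if $u\preceq w$.

**Proposition 7.** A pair $(P,N)$ is $\mathsf L^+$-separable if and only if some trace $w$ of $N$ is not covered by $P$. In that case, $\chi_w$ separates it.

*Proof.* If all traces of $N$ are covered, then $P\models\varphi$ implies $N\models\varphi$ by Lemma 5. If $w$ is not covered, then $P\models\chi_w$, so $\chi_w\neq\bot$. Moreover, $w\not\models\chi_w$ because $w\preceq w$. ∎

### 3.2 Main theorem and proof sketch

**Theorem 8 (Proof B).** Consider an $\mathsf L^+$-separable sample whose negative structures use $\lambda$ distinct labels. It has a separating $\mathsf L^+$-formula of size
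$$O\big(|\mathsf{Prop}|\cdot n\cdot H(\lambda+2,\,n^2)\big).$$

*Proof sketch.* Cut a trace of $N$ into a prefix $x$ and a suffix $z$. By (M2), each letter of $x$ demands a partner in the trace of $P$. Condition (M3) lets this partner come arbitrarily late. Thus, when $f$ crosses the cut, the demands of a suffix of $x$ may still be unmet. We call this suffix the *debt*. Debts are unbounded, but they are harder to pay as they grow in the subword order.

Take an uncovered trace that stabilizes as early as possible. At each cut and for each state of $P$, we retain a subword of the debt that is already unpayable. Its length can be made linear in the distance to the point of stabilization. Read backwards from that point, the retained words must form a bad sequence, since otherwise a factor of the trace could be removed. ∎

To decide separability, it now suffices to model check all formulas up to this size, which takes time elementary in the bound. Since $\lambda\le\min(n,2^{|\mathsf{Prop}|})$, Theorem 3 gives the following.

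**Corollary 9.** $\mathsf{PvLn}(\mathsf L^+)$ is in $\mathsf{HAck}$. For a fixed set of $m$ propositions, the minimal size of a separating formula is bounded by a function of $n$ in $\mathscr F_{\omega^{2^m+1}}$.

## 4 Neighbouring fragments

Unbounded debts need both $\mathbf F$ and $\mathbf G$, and they need labels that are strictly included in one another. Negation removes the second ingredient, while $\mathbf X$ forces two words to be compared position by position. In each of these situations, a subset construction suffices.

**Proposition 10 (Proof C).** Let $\{\wedge,\vee\}\subseteq\mathsf{Op}\subseteq\{\neg,\wedge,\vee,\mathbf X,\mathbf F,\mathbf G\}$ with $\mathsf{Op}\neq\{\wedge,\vee,\mathbf F,\mathbf G\}$. Every $\mathsf{LTL}(\mathsf{Op})$-separable sample has a separating $\mathsf{LTL}(\mathsf{Op})$-formula of size $|\mathsf{Prop}|\cdot2^{O(n)}$.

## 5 Lower bound

We now show that a debt can serve as the content of a channel.

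**Lossy channel systems.** A lossy channel system over a message alphabet $\Gamma$ is a finite graph with an initial and a final vertex. Its edges are labelled by *instructions* from $\mathsf{Ins}:=\{{!a},{?a}\mid a\in\Gamma\}$, which write to and read from one FIFO channel. Messages may be lost at any time.

For $x\in\mathsf{Ins}^*$, let $\mathsf{wr}(x)$ and $\mathsf{rd}(x)$ be the sequences of messages written and read. Call $x$ *executable* if $\mathsf{rd}(x')\sqsubseteq\mathsf{wr}(x')$ for every prefix $x'$ of $x$. This says exactly that $x$ can be run from the empty channel: one loses the messages outside the leftmost embedding of $\mathsf{rd}(x)$ in $\mathsf{wr}(x)$. The *reachability problem* asks whether some path from the initial to the final vertex has an executable label.

**Theorem 11 ([CS08]; [KS13, Proposition 2 and Section 5]).** Reachability for lossy channel systems is $\mathsf{HAck}$-hard. For every $k\ge2$, it is $\mathbb F_{\omega^k}$-hard when $|\Gamma|=k+3$.

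The count $k+3$ allows for the $k+2$ letters of the lossy rewriting problem of [KS13] and one marker for cycling through the channel. Prescribed initial and final channel contents can be written first and read last.

We may assume that the initial and final vertices are distinct and joined by a path. We may also assume that $\mathsf{wr}(x)$ and $\mathsf{rd}(x)$ are stutter-free for the label $x$ of every such path. For this, add one message $\#$, and replace $!a$ by ${!a}\,{!\#}$ and $?a$ by ${?a}\,{?\#}$. This preserves executability in both directions.

**The letters.** Identify $\Gamma$ with a family of pairwise incomparable, non-empty, proper subsets of a finite set $B$. Let $B'$ be a disjoint copy of $B$, and let $a'\subseteq B'$ be the copy of $a\subseteq B$. We take $\mathsf{Prop}:=B\cup B'\cup\{e\}$ with $e$ fresh. For $a\in\Gamma$, we use the letters
$$a,\qquad {!a}:=a\cup B',\qquad {?a}:=B\cup a',\qquad \diamond:=\{e\}.$$
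The only strict inclusions between them are
$$a\subset{!a}\qquad\text{and}\qquad a\subset{?b}\qquad(a,b\in\Gamma).\tag{1}$$

**The positive structure.** The structure $P_\Gamma$ has an initial state and a sink with a self-loop, both labelled $\diamond$. It has three further groups of states.

1. For $a,b\in\Gamma$, there is a state $(a,b)$, labelled $?a$ if $a=b$ and labelled $b$ otherwise. Its successors are all states $(a,c)$ and $(c,c)$, all states of the second group, and the sink.
2. For each instruction, there is a state with that label. Its successors are all states of this group and the sink.
3. For each instruction, there is another state with that label. Its successors are all states of this group.

The successors of the initial state are the states $(a,a)$ and those of the third group. Thus every word of $\diamond\,\mathsf{Ins}^\omega$ is a trace of $P_\Gamma$. The traces with a second occurrence of $\diamond$ are exactly the words
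$$\diamond\;{?a_1}\,s_1\cdots{?a_k}\,s_k\;y\;\diamond^\omega,\qquad k\ge1,\quad s_i\in(\Gamma\setminus\{a_i\})^*,\quad y\in\mathsf{Ins}^*.\tag{2}$$

Informally, a write $!a$ in the negative trace adds $a$ to the debt. A read $?a$ lets $P_\Gamma$ pay off the messages in front of the first $a$. Once $P_\Gamma$ enters its second group of states, it can pay only as much as is newly written. It can therefore clear the debt exactly when some read fails.

**Lemma 12 (Proof D).** Let $x\in\mathsf{Ins}^+$ be such that $\mathsf{wr}(x)$ and $\mathsf{rd}(x)$ are stutter-free. Then $\diamond\,x\,\diamond^\omega$ is covered by $P_\Gamma$ if and only if $x$ is not executable.

**Theorem 13.**

1. $\mathsf{PvLn}(\mathsf L^+)$ is $\mathsf{HAck}$-complete, even with one positive and one negative structure.
2. Let $b\ge4$ and $k:=\binom{b}{\lfloor b/2\rfloor}-4$. There is a fixed structure $P$ over $2b+1$ propositions such that deciding, given $N$, whether $(P,N)$ is $\mathsf L^+$-separable is $\mathbb F_{\omega^k}$-hard.

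*Proof.* Given a system normalized as above, delete the edges that lie on no path from the initial to the final vertex. The structure $N$ has one state for each remaining edge, labelled by its instruction. It also has an initial state and a sink with a self-loop, both labelled $\diamond$. The initial state leads to the edges leaving the initial vertex. Each edge leads to the edges that can follow it, and also to the sink if it enters the final vertex.

The traces of $N$ that avoid the sink are traces of $P_\Gamma$, so they are covered. The other traces are the words $\diamond\,x\,\diamond^\omega$ where $x$ labels a path from the initial to the final vertex. By Proposition 7 and Lemma 12, the pair $(P_\Gamma,N)$ is separable if and only if one of these $x$ is executable.

Item 1 follows from Theorem 11 and Corollary 9. For item 2, take $|B|=b$ and let $\Gamma$ consist of its subsets of size $\lfloor b/2\rfloor$. This provides $k+3$ messages and $\#$. ∎

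**Corollary 14.**

1. The minimal size of a separating $\mathsf L^+$-formula has no multiply-recursive bound in $n+|\mathsf{Prop}|$.
2. It has no primitive recursive bound in $n$, even with nine propositions and a fixed positive structure with 62 states.
3. Given $\mathsf{Prop}$ and two Kripke structures, deciding whether they satisfy the same $\mathsf L^+$-formulas is $\mathsf{HAck}$-complete.

*Proof.* By enumeration, such bounds would give multiply-recursive and primitive recursive algorithms respectively, contradicting Theorem 13. For item 2, take $b=4$, so that $k=2$, $|\Gamma|=6$, and $P_\Gamma$ has $2+36+12+12$ states.

Two structures satisfy the same formulas if and only if they are separable in neither order. Conversely, $(P,N)$ is inseparable if and only if $P$ and the disjoint union of $P$ and $N$ satisfy the same formulas. As $\mathsf{HAck}$ is closed under complement, item 3 follows. ∎

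## 6 Conclusion and future work

For $\mathsf L^+$ on Kripke structures, enumeration has a stopping criterion although there are infinitely many semantic values. The best such criterion is hyper-Ackermannian. With a fixed number $m$ of propositions, the complexity lies between levels $\omega^k$ and $\omega^{k'}$, where $k$ and $k'$ both grow exponentially with $m$.

We have not determined the least number of propositions that excludes a primitive recursive bound. It would also be interesting to know whether adding the until operator to $\mathsf L^+$ restores an exponential bound, as adding $\mathbf X$ or $\neg$ does.

## A Proofs on covered traces

A *directed simulation* from $u$ to $w$ is a relation $R\subseteq\mathbb N^2$ such that every $(i,j)\in R$ satisfies $u[i]\subseteq w[j]$ and:

- *(forth)* for all $i'\ge i$, there is $j'\ge j$ with $(i',j')\in R$;
- *(back)* for all $j'\ge j$, there is $i'\ge i$ with $(i',j')\in R$.

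**Lemma 15.** We have $u\preceq w$ if and only if some directed simulation from $u$ to $w$ contains $(0,0)$.

*Proof.* Suppose that $u\preceq w$ via $(f,g)$. Let $R$ consist of $(0,0)$, all pairs $(i,f(i))$, and all pairs $(g(j),j)$. Both conditions hold at $(0,0)$ because $f$ and $g$ are total.

At $(i,f(i))$, forth follows from the monotonicity of $f$. For back, if $j'>f(i)$, then $f(g(j'))\ge j'>f(i)$, so $g(j')>i$. At $(g(j),j)$, back follows from the monotonicity of $g$. For forth, if $i'\ge g(j)$, then $f(i')\ge f(g(j))\ge j$.

Conversely, let $R$ be a directed simulation containing $(0,0)$. Set $g(0):=0$. Using back, choose $g(j+1)\ge g(j)$ with $(g(j+1),j+1)\in R$, taking $g(j+1)>g(j)$ whenever possible.

The map $g$ is unbounded. Indeed, suppose that $g(j)=i$ for all $j\ge j_0$. Forth at $(i,j_0+1)$ gives $(i+1,j')\in R$ with $j'>j_0$, contradicting the choice of $g(j')$.

Hence $m_i:=\max\{j\mid g(j)\le i\}$ exists. Set $f(0):=m_0$, so that $(0,f(0))\in R$. For $i\ge1$, apply forth to whichever of $(i-1,f(i-1))$ and $(g(m_i),m_i)$ has the larger second component. This yields $f(i)\ge\max(f(i-1),m_i)$ with $(i,f(i))\in R$. Then (M1) and (M2) hold, and $f(g(j))\ge m_{g(j)}\ge j$. ∎

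### A.1 Proof of Lemma 5

Take $R$ from Lemma 15. By induction on $\varphi\in\mathsf L^+$, if $(i,j)\in R$ and $u[i{:}]\models\varphi$, then $w[j{:}]\models\varphi$. Propositions use the inclusion of letters, $\mathbf F$ uses forth, and $\mathbf G$ uses back. ∎

### A.2 Proof of Lemma 6

For a letter $b$, let $\langle b\rangle:=\bigwedge_{p\notin b}\neg p$. This formula says that the current letter is included in $b$. Define
$$\alpha_\ell:=\beta_\ell:=\Big(\mathbf G\bigvee_{b\in A}\langle b\rangle\Big)\wedge\bigwedge_{b\in A}\mathbf G\mathbf F\langle b\rangle,$$
and, for $j=\ell-1,\dots,0$,
$$\gamma_j:=\langle w[j]\rangle\wedge\mathbf F\alpha_{j+1},\qquad\beta_j:=\mathbf G(\gamma_j\vee\beta_{j+1}),\qquad\alpha_j:=\gamma_j\wedge\beta_j.$$
Let $\chi_w$ be obtained from $\neg\alpha_0$ by pushing the negation inwards and simplifying away the empty disjunctions. It is $\bot$ or an $\mathsf L^+$-formula, and it has the required size.

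Each $\beta_j$ passes from a word to its suffixes, and $\beta_{j+1}$ implies $\beta_j$. A downward induction therefore gives $w[j{:}]\models\alpha_j$ for all $j\le\ell$. Hence $w\not\models\chi_w$. By Lemma 5, $u\preceq w$ then implies $u\not\models\chi_w$.

Conversely, let $u\models\alpha_0$. Put $(i,j)\in R$ if either

- $j<\ell$ and $u[i{:}]\models\alpha_j$, or
- $j\ge\ell$, $u[i{:}]\models\alpha_\ell$ and $u[i]\subseteq w[j]$.

Then $(0,0)\in R$, and related positions satisfy the inclusion of letters. If $u[i{:}]\models\alpha_\ell$, then every $i'\ge i$ has arbitrarily large partners in $w$, and every $j'\ge\ell$ has arbitrarily large partners in $u$. This proves forth and back for the pairs with $j\ge\ell$.

Now let $(i,j)\in R$ with $j<\ell$. Following the conjuncts $\mathbf F\alpha_{j+1},\dots,\mathbf F\alpha_\ell$ proves back. For forth, every $i'\ge i$ satisfies $\beta_j$. Let $j'\le\ell$ be maximal such that $u[i'{:}]\models\beta_{j'}$. If $j'=\ell$, then $i'$ has arbitrarily large partners. Otherwise $u[i'{:}]\models\gamma_{j'}$, so $(i',j')\in R$ with $j'\ge j$. Lemma 15 gives $u\preceq w$. ∎

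## B Proof of Theorem 8

Fix a separable pair $(P,N)$, with $P=(Q,I,\delta,\pi)$. We first describe the two halves of a matching.

**Definition 16.** Let $q\in Q$, let $x\ne\varepsilon$ and $d$ be finite words, and let $z$ be an infinite word.

The word $x$ *leaves debt $d$ at $q$* if $x=x'd$ for some $x'$, and there exist:

- a path $\rho_0\cdots\rho_a$ with $\rho_0\in I$, $\rho_a=q$ and $\pi(\rho_0)\subseteq x[0]$;
- non-decreasing maps $f:[0,a)\to[0,|x|)$ and $g:[0,|x'|)\to[0,a)$ that satisfy (M1)–(M3) on their domains, for the words $\pi(\rho_0)\cdots\pi(\rho_{a-1})$ and $x$.

The state $q$ *pays $(d,z)$* if there exist a trace $u$ from $q$, a matching $(f,g)$ of $u$ with $z$, and positions $i_0\le\dots\le i_{|d|-1}\le g(0)$ such that $u[i_h]\subseteq d[h]$ for all $h<|d|$.

If $q$ pays $(d,z)$ and $d'\sqsubseteq d$, then clearly $q$ pays $(d',z)$.

**Lemma 17.** The word $xz$ is covered if and only if, for some $q$ and $d$, the word $x$ leaves debt $d$ at $q$ and $q$ pays $(d,z)$.

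*Proof.* Let $k:=|x|$. Suppose that $u\preceq xz$ via $(f,g)$, where $u$ labels a path $\rho$ from an initial state. Let $a$ be least with $f(a)\ge k$. By (M3), it exists and $a\le g(k)$. Let $h\le k$ be least with $g(h)\ge a$, and put $d:=x[h{:}]$.

The restrictions of $f$ to $[0,a)$ and of $g$ to $[0,h)$ show that $x$ leaves debt $d$ at $\rho_a$. The maps $i\mapsto f(a+i)-k$ and $j\mapsto g(k+j)-a$ form a matching of $u[a{:}]$ with $z$. Together with the positions $g(h)-a,\dots,g(k-1)-a$, they show that $\rho_a$ pays $(d,z)$.

Conversely, let $\rho_0\cdots\rho_a,f,g$ witness the debt, and let $u',f',g',(i_h)_h$ witness the payment. Take $u:=\pi(\rho_0)\cdots\pi(\rho_{a-1})\,u'$, and extend $f$ and $g$ by
$$f(a+i):=k+f'(i),\qquad g(|x'|+h):=a+i_h,\qquad g(k+j):=a+g'(j).$$
Both maps are non-decreasing and satisfy (M1) and (M2). Condition (M3) is inherited, except at the positions $j$ of the debt, where $f(g(j))\ge k>j$. Finally, $u[0]=\pi(\rho_0)\subseteq x[0]$. ∎

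The next lemma controls the lengths in our bad sequence.

**Lemma 18.** If $z$ is $t$-stable and $q$ does not pay $(d,z)$, then there is $d'\sqsubseteq d$ with $|d'|\le|Q|(t+1)$ such that $q$ does not pay $(d',z)$.

*Proof.* Consider the following graph. Its vertices are the pairs $(r,c)\in Q\times[0,t]$ such that either $c<t$ and $\pi(r)\subseteq z[c]$, or $c=t$ and $\pi(r)$ is included in some letter of $z[t{:}]$. There is an edge from $(r,c)$ to $(r',c')$ if $r'\in\delta(r)$ and $c'\ge c$. Call $(r,c)$ *final* if some trace from $r$ has a matching $(f',g')$ with $z$ such that $f'(0)\ge c$.

Let $S(\varepsilon)$ be the set of vertices reachable, in zero or more steps, from a vertex with first component $q$. For a word $v$ and a letter $b$, let $S(vb)$ be the set of vertices reachable from $\{(r,c)\in S(v)\mid\pi(r)\subseteq b\}$. We claim that $q$ pays $(v,z)$ if and only if $S(v)$ contains a final vertex.

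Suppose that $q$ pays $(v,z)$ along a path $\rho$ with matching $(f,g)$, and put $a:=g(0)$. The pairs $(\rho_i,\min(f(i),t))$ for $i\le a$ form a walk that ends in $S(v)$. Its last vertex is final, as witnessed by $i\mapsto f(a+i)$ and $j\mapsto g(j)-a$.

Conversely, suppose that $S(v)$ contains a final vertex. Then there is a walk $(\rho_0,c_0)\cdots(\rho_a,c_a)$ to it with $\rho_0=q$, and there are $i_0\le\dots\le i_{|v|-1}\le a$ with $\pi(\rho_{i_h})\subseteq v[h]$. Let $u',f',g'$ witness finality.

Since the letters of $z[t{:}]$ recur, we can choose a non-decreasing $f$ on $[0,a)$ with $\min(f(i),t)=c_i$ and $\pi(\rho_i)\subseteq z[f(i)]$. We may assume that all these values are at most $f'(0)$. If $c_a<t$, this holds already. If $c_a=t$, all values of $f'$ are at least $t$. We can then replace $f'$ by a pointwise larger non-decreasing map that selects the same letters of $z$ and starts as late as needed. This preserves (M1) and (M3).

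Now set $f(a+i):=f'(i)$ and $g(j):=a+g'(j)$. This is a matching of $\pi(\rho_0)\cdots\pi(\rho_{a-1})\,u'$ with $z$, and $g(0)\ge a$. The claim follows.

Each set $S(v)$ is closed under edges, so $S(vb)\subseteq S(v)$. Moreover, $S(vb)$ depends only on $S(v)$ and $b$. Read $d$ from left to right, and let $d'$ consist of the letters that strictly shrink the current set. Then $S(d')=S(d)$, and $|d'|$ is at most the number of vertices. ∎

*Proof of Theorem 8.* By Proposition 7, $N$ has an uncovered trace. Choose $\ell\ge1$ minimal such that $N$ has an uncovered $\ell$-stable trace $w$. Let $\sigma_0\sigma_1\cdots$ be a path of $N$ from an initial state with trace $w$. For $1\le k\le\ell$, write $w=x_kz_k$ with $|x_k|=k$. The word $z_k$ is $(\ell-k)$-stable.

Using a fresh symbol $\star$, we define a word $e_k(q)$ for each state $q$ of $P$ or $N$.

- Suppose that $q\in Q$ and that $x_k$ leaves some debt at $q$. Let $d_k(q)$ be the shortest such debt, which is a suffix of all the others. By Lemma 17, $q$ does not pay $(d_k(q),z_k)$. By Lemma 18, choose $e_k(q)\sqsubseteq d_k(q)$ of length at most $|Q|(\ell-k+1)$ such that $q$ does not pay $(e_k(q),z_k)$.
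- If $q\in Q$ and $x_k$ leaves no debt at $q$, let $e_k(q):=\star$.
- If $q$ is a state of $N$, let $e_k(q):=\star$ if $q=\sigma_k$, and $e_k(q):=\varepsilon$ otherwise.

List the states of the pair as $q_1,\dots,q_n$. With another fresh symbol $\#$, put
$$c_k:=e_k(q_1)\,\#\cdots\#\,e_k(q_n).$$
These words use at most $\lambda+2$ letters. Since $|Q|\le n-1$, we have
$$|c_{\ell-t}|\le|Q|^2(t+1)+n\le n^2(t+1).$$

We show that $c_\ell,c_{\ell-1},\dots,c_1$ is bad. Suppose that $c_{k'}\sqsubseteq c_k$ with $k<k'$. Both words have the same number of separators, so $e_{k'}(q)\sqsubseteq e_k(q)$ for every $q$. In particular $\sigma_k=\sigma_{k'}$, so $x_kz_{k'}$ is a trace of $N$. This trace is $(k+\ell-k')$-stable, so it is covered by the minimality of $\ell$.

By Lemma 17, $x_k$ leaves a debt $d$ at some $q$ that pays $(d,z_{k'})$. Then
$$e_{k'}(q)\sqsubseteq e_k(q)\sqsubseteq d_k(q)\sqsubseteq d.$$
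Hence $e_{k'}(q)\neq\star$, and $q$ pays $(e_{k'}(q),z_{k'})$. This contradicts the choice of $e_{k'}(q)$.

Therefore $\ell\le H(\lambda+2,n^2)$. By Lemma 6 and Proposition 7, the pair has a separating formula of size $O(|\mathsf{Prop}|\cdot H(\lambda+2,n^2))$. Taking the conjunction over the negative structures proves the theorem. ∎

## C Proof of Proposition 10

It suffices to treat a pair $(P,N)$. If $\neg\in\mathsf{Op}$, add a proposition $\bar p$ to every label that lacks $p$, and use negation normal forms. We obtain a negation-free fragment, which has both $\mathbf F$ and $\mathbf G$ if $\mathsf{Op}$ has either. Distinct labels are now incomparable, and translating formulas back costs a constant factor.

So let $\varphi$ be a negation-free separating formula, and let $w$ be a trace of $N$ with $w\not\models\varphi$. If there is no temporal operator, then $\bigvee_{p\notin w[0]}p$ separates, by monotonicity.

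In each remaining case, we give a factorization $w=xy$ and formulas $\theta_v$, indexed by the non-empty words $v$ over the labels of $N$, with the following properties.

1. $\theta_v$ has size $O(|\mathsf{Prop}|(|v|+n))$, and $\neg\theta_v$ normalizes, as in A.2, to $\bot$ or to a formula of the fragment.
2. $vy\models\theta_v$.
3. The set of words $v$ such that some trace of $P$ satisfies $\theta_v$ is accepted by a nondeterministic automaton with $O(n)$ states.
4. This automaton rejects $x$.

This suffices. Determinize the automaton, take its product with $N$, and remove cycles from the run on $x$ after its first letter. We obtain a rejected non-empty word $v$ of length $2^{O(n)}$ such that $vy$ is a trace of $N$. Then $\neg\theta_v$ separates the pair. Properties 1 and 2 will be clear from the definitions.

**The fragment contains $\mathbf X$.** Let $\theta_v:=\langle v[0]\rangle\wedge\mathbf X(\langle v[1]\rangle\wedge\mathbf X(\cdots))$. The automaton follows a path of $P$ whose labels are included in the letters read. By monotonicity, no trace of $P$ is included in $w$ letter by letter. By König's lemma, some prefix $x$ of $w$ is rejected.

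**The only temporal operator is $\mathbf G$.** Let $\theta_v:=\langle v[0]\rangle\wedge\mathbf F(\langle v[1]\rangle\wedge\mathbf F(\cdots))$. On its first letter $b$, the automaton picks an initial state whose label is included in $b$. On each later letter $b$, it moves in zero or more steps to a state whose label is included in $b$.

The negation normal form of $\neg\varphi$ uses only negated propositions and $\mathbf F,\wedge,\vee$. Its truth on $w$ is therefore witnessed by positions in a finite prefix $x$. Hence $\theta_x$ implies $\neg\varphi$, and $x$ is rejected.

**The only temporal operator is $\mathbf F$.** Write $w=xy$, where $x\ne\varepsilon$ and $y$ is $0$-stable with set of letters $A$. Let $\theta_v:=\langle v[0]\rangle\wedge\eta_0$, where
$$\eta_{|v|}:=\mathbf G\bigvee_{b\in A}\langle b\rangle,\qquad\eta_j:=\mathbf G(\langle v[j]\rangle\vee\eta_{j+1}).$$
Then $u\models\theta_v$ if and only if $u[0]\subseteq v[0]$ and some non-decreasing $f$ satisfies (M1) for $u$ and $vy$. As in A.1, such a map transfers formulas without $\mathbf G$ from $u$ to $vy$. Hence $x$ is rejected.

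The automaton first picks an initial state whose label is included in $v[0]$. On each letter $b$, it advances past zero or more states with labels included in $b$. If it can do so forever, it may enter an accepting sink. A state of $P$ is accepting if some trace from it satisfies $\mathbf G\bigvee_{b\in A}\langle b\rangle$.

**The temporal operators are $\mathbf F$ and $\mathbf G$.** By assumption, this case arises only if $\neg\in\mathsf{Op}$, so inclusion of labels is equality. Take $x,y,A$ as in the previous case, and let $\theta_v$ be the formula $\alpha_0$ of A.2 for the word $vy$, with $\ell=|v|$. Lemmas 5 and 6 show that no trace of $P$ satisfies $\theta_x$.

We claim that $u\preceq vy$ if and only if $u[0]=v[0]$ and there are factorizations $u=u_1u_2$ and $v=v_1v_2$ such that:

- $u_1$ and $v_1$ are equal after collapsing each block of repeated letters;
- $v_2\in A^*$, and $u_2$ is $0$-stable with set of letters $A$.

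Given such factorizations, relate the positions in corresponding blocks of $u_1$ and $v_1$, and relate the positions of $u_2$ and $v_2y$ that carry equal letters. This is a directed simulation containing $(0,0)$.

Conversely, let $(f,g)$ be a matching. By (M3), both maps are unbounded, so the letters that occur infinitely often in $u$ are those of $A$. Let $u_1$ and $v_1$ be the prefixes ending at the last letter outside $A$, or $\varepsilon$ if there is no such letter. Then $f$ maps $u_1$ into $v_1$, and $g$ maps $v_1$ into $u_1$. The two collapsed words are thus subwords of each other, and hence equal.

The automaton checks the first letter and follows $v_1$ along a path of $P$, ignoring repetitions on both sides. If the path can be continued with a suitable $u_2$, it may move to an accepting state that loops on the letters of $A$. This takes $O(n)$ states. ∎

## D Proof of Lemma 12

Let $w:=\diamond\,x\,\diamond^\omega$.

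**If $w$ is covered, then $x$ is not executable.** Let $u\preceq w$ via $(f,g)$, where $u$ is a trace of $P_\Gamma$. As $w[1]$ is an instruction, we have $g(1)\ge1$. Hence $g(|x|+1)$ is a second position of $\diamond$ in $u$, so $u$ has the form (2). Put $s:=s_1\cdots s_k$.

By (1), the map $f$ sends every instruction of $u$ to an occurrence of the same instruction in $w$. Write $x=x_1x_2$, where $x_1$ ends at the image of the displayed letter $?a_k$. Let $\mathsf{rd}(x_1)=r_1\cdots r_m$, with $m\ge1$. Since $f$ is non-decreasing,
$$s\in(\Gamma\setminus\{r_1\})^*\cdots(\Gamma\setminus\{r_m\})^*.$$
In any embedding of $r_1\cdots r_m$ in $s$, induction on $i$ places $r_i$ beyond the $i$-th factor. This is impossible for $i=m$. Thus $\mathsf{rd}(x_1)\not\sqsubseteq s$.

Now consider a write $!a$ of $x$. By (1), the map $g$ sends it either to a letter $a$ of $s$, or to a letter $!a$ of $y$. In the second case, $f$ sends this letter on to a write $!a$ of $x_2$. We obtain a non-decreasing, letter-preserving map from the positions of $\mathsf{wr}(x)$ to those of $s\cdot\mathsf{wr}(x_2)$. It is injective because $\mathsf{wr}(x)$ is stutter-free. Therefore
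$$\mathsf{wr}(x_1)\,\mathsf{wr}(x_2)\sqsubseteq s\,\mathsf{wr}(x_2).$$
The last $|\mathsf{wr}(x_2)|$ letters on the left need that many positions on the right, so $\mathsf{wr}(x_1)\sqsubseteq s$. It follows that $\mathsf{rd}(x_1)\not\sqsubseteq\mathsf{wr}(x_1)$.

**If $x$ is not executable, then $w$ is covered.** Write $x=x_1x_2$, where $x_1$ is the shortest prefix with $\mathsf{rd}(x_1)\not\sqsubseteq\mathsf{wr}(x_1)$. This prefix ends with a read. Let $\mathsf{rd}(x_1)=r_1\cdots r_m$.

Cut $\mathsf{wr}(x_1)$ just before each position of the leftmost embedding of $r_1\cdots r_{m-1}$. This gives $\mathsf{wr}(x_1)=s_1\cdots s_m$, with two properties.

- **(a)** The word $s_i$ does not contain $r_i$. For $i\ge2$, its first letter is $r_{i-1}\ne r_i$. Any other occurrence of $r_i$ in $s_i$ would contradict the choice of the leftmost embedding if $i<m$, or the choice of $x_1$ if $i=m$.
- **(b)** All letters of $s_1\cdots s_i$ are written before the $i$-th read. For $i<m$, this holds because $r_1\cdots r_i$ embeds in the messages written before that read, by the minimality of $x_1$. For $i=m$, it is immediate.

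By (a) and (2), the word
$$u:=\diamond\;{?r_1}\,s_1\cdots{?r_m}\,s_m\;x_2\;\diamond^\omega$$
is a trace of $P_\Gamma$. We define a matching of $u$ with $w$. On the first position and on the common suffix $x_2\diamond^\omega$, both maps send each position to its counterpart. On the other positions:

- $f$ sends the whole block ${?r_i}\,s_i$ to the $i$-th read of $w$;
- $g$ sends the $h$-th write of $x_1$ to the position in $u$ of the $h$-th letter of $s_1\cdots s_m$;
- if the $i$-th read is at position $j$ of $w$, then $g(j)$ is the maximum of $g(j-1)$ and the first position of the $i$-th block.

The map $f$ is non-decreasing, and it satisfies (M1) by (1). By (b), a write that follows the $i$-th read is sent by $g$ beyond the $i$-th block. Hence $g$ is non-decreasing too. It remains to check (M2) and (M3) on $x_1$.

A write $!a$ is sent to a letter $a$, which gives (M2). If this letter lies in $s_i$, then the write precedes the $i$-th read by (b), which gives (M3).

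The $i$-th read, at position $j$, is sent either to the letter $?r_i$ or to the image of an earlier write, which is a letter of $\Gamma$. Both are included in $?r_i$, which gives (M2). Since $g(j)$ does not precede the $i$-th block, we have $f(g(j))\ge j$.

Thus $u\preceq w$. ∎
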